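# Evaluation Bounds for Indefinite Quadratic Minimization over Fixed Point Sets in $\ell_p^d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be an $\ell_p$-nonexpansive self-mapping of $[-1,1]^d$, $d\ge4$. We count the exact evaluations of $T$ needed to minimize a quadratic function over its fixed point set. Accuracy is measured by objective value and residual, and other computation is free. For fixed $p\in(1,\infty)$, $p\ne2$, a number of evaluations polynomial in $d$ and $1/\varepsilon$ determines a polytope that contains all fixed points and consists of $\varepsilon$-fixed points. Hence the quadratic need not be positive. For $3/2\le p\le3$ and accuracy $10^{-4}$, we show that a negative definite quadratic requires at least $10^{-7}\min\{(|p-2|\log d)^{-2},e^{d/8}\}-1$ evaluations, even with randomization. If moreover $|p-2|\ge e^{-d/16}$, the optimal number is $|p-2|^{-2}$ up to factors polynomial in $d$.

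**Key Words and Phrases:** Nonexpansive mapping, fixed point set, quadratic minimization problem, Halpern-type algorithm, oracle complexity, lower bound.

**2020 Mathematics Subject Classification:** 47H09, 47H10, 47J25, 68Q17, 90C26.

## 1. Introduction

Halpern [8] proposed to approximate a fixed point of a nonexpansive mapping $T$ in a Hilbert space by the iteration $x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n$, and Reich [13] carried the method over to uniformly smooth Banach spaces. In the latter setting, Al-Rumaih, Chebbi and Xu [1] proved strong convergence of the Halpern-Lions-Reich-like algorithm $x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_nTx_n$. They then turned to the problem
$$\min_{x\in Fix(T)}\varphi(x),\qquad \varphi(x)=\tfrac12\langle Ax,x\rangle-\langle x,u\rangle. \tag{1.1}$$
Building on Xu [17] and Marino and Xu [10], they showed that it is solved by
$$x_{n+1}=(I-\alpha_nA)\big(\beta_nx_n+(1-\beta_n)Tx_n\big)+\alpha_nu \tag{1.2}$$
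when $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $\beta_n$ stays away from $0$ and $1$.

For this second result, the space is a Hilbert space and $A$ is strongly positive. We ask how far these two hypotheses can be relaxed if (1.2) may be replaced by any method that evaluates $T$. We study the question in the uniformly smooth spaces $\ell_p^d$, $1<p<\infty$.

Let $C=[-1,1]^d$ and let $T:C\to C$ satisfy $\|Tx-Ty\|_p\le\|x-y\|_p$. Write
$$F_\varepsilon=\{x\in C:\|x-Tx\|_p\le\varepsilon\}.$$
An *$\varepsilon$-solution* of (1.1) is a point $z\in F_\varepsilon$ with $\varphi(z)\le\min_{Fix(T)}\varphi+\varepsilon$. An *algorithm* knows $d,p,\varepsilon,\varphi$, evaluates $T$ exactly at no more than $N$ adaptively chosen points of $C$, and returns a point of $C$. A randomized algorithm must succeed with probability at least $2/3$ for every $T$. Only evaluations are counted.

Much is known about finding one point of $F_\varepsilon$. Park and Ryu [12] determined the exact dimension-free deterministic complexity in Hilbert space. For contractions, Chen, Li and Yannakakis [5] obtained a bound polynomial in $d$ and $\log(1/\varepsilon)$ when $p=\infty$. Haslebacher, Lill, Schnider and Weber [9] treated all $p$. These results give no control of a general objective. Rates for strongly convex objectives in Euclidean space appear in Sabach and Shtern [14]. On the other hand, maximizing the Euclidean norm over a convex body given by an oracle is classically intractable; see [3]. Since every closed convex subset of a Hilbert space is a fixed point set, one might expect some convexity of $\varphi$ to be indispensable for every $p$.

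We have two aims. The first is to show that this expectation fails for every $p\neq2$ in $(1,\infty)$. Polynomially many evaluations determine a polytope $P$ with
$$Fix(T)\subset P\subset F_\varepsilon,$$
and therefore give $\varepsilon$-solutions for all continuous objectives at once (Theorem 3.3). The polytope is built from stationary points of (1.2) with $\beta_n=0$, constant $\alpha_n$ and diagonal $A$. The underlying rigidity is that nonexpansive retracts of $\ell_p$ are governed by inequalities in two coordinates. This goes back to Davis and Enflo [6], following the study of optimal sets by Beauzamy and Maurey [2]. We prove a quantitative form of it for approximate fixed points.

Our upper bound contains the factor $|p-2|^{-2}$. The second aim is to prove that this factor is necessary, up to polynomial factors in $d$, until it becomes exponential in $d$ (Theorem 4.2 and Corollary 4.3). The factor disappears for normalized positive semidefinite quadratics (Theorem 4.4). The case $p=2$ of the lower bound is of classical type. To our knowledge, the polynomial recovery of $Fix(T)$ and the matching dependence on $p-2$ are new.

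## 2. Preliminaries

Throughout, $d\ge4$, $0<\varepsilon<1$, $1<p<\infty$, and
$$\theta=\min\{1,|p-2|\}.$$
Constants implied by $O(\cdot)$ depend only on a compact subinterval of $(1,\infty)$ containing $p$. In particular, they stay bounded as $p\to2$.

We write $|\cdot|$ for the Euclidean norm and $B$ for its closed unit ball. The mapping $\Pi$ truncates each coordinate to $[-1,1]$; it is nonexpansive in every $\ell_p$ norm. In each of these norms, $C$ has diameter at most $2d$. Brouwer's theorem gives $Fix(T)\ne\emptyset$.

We use two known results. The first is stated in [9] for $[0,1]^d$ and transfers to $C$ by scaling.

**Theorem 2.1** [9]. *Let $0<\lambda,\xi<1/2$, and let $S:C\to C$ be $(1-\lambda)$-Lipschitz for $\|\cdot\|_p$. A deterministic algorithm finds $z\in C$ with $\|z-Sz\|_p\le\xi$ using $O\big(d^2\log\frac1{\lambda\xi}\big)$ evaluations of $S$.*

**Lemma 2.2** (see [16]). *If $r\ge2$, $\|x\|_r=1$ and $Jx=(|x_i|^{r-2}x_i)_i$, then for all $y$,*
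$$\|x+y\|_r^2\le1+2\langle y,Jx\rangle+(r-1)\|y\|_r^2.$$

Given finitely many $y_j\in\mathbb R^d$ and weights $\lambda_j\ge0$ with sum $1$, their *$p$-mean* is the minimizer of
$$\Phi(z)=\sum_j\lambda_j\|z-y_j\|_p^p.$$
It is computed coordinatewise. For real data it is the unique zero of $t\mapsto\sum_j\lambda_j|t-y_j|^{p-1}\operatorname{sgn}(t-y_j)$. This gives three properties.

(M1) The $p$-mean commutes with translations and with diagonal linear maps.

(M2) It is monotone in the data. Hence means of points of $C$ lie in $C$, and moving each $y_j$ by at most $\rho$ in $\|\cdot\|_\infty$ moves the mean by at most $\rho$ in that norm.

(M3) For $0\le s\le1$, the point $(1-s)y_1+sy_2$ is the $p$-mean of $y_1,y_2$ with weights proportional to $(1-s)^{p-1}$ and $s^{p-1}$.

The next lemma is in the spirit of Bruck's work [4] on convex combinations of approximate fixed points. Because the mean may be moved slightly, the loss is linear in $\delta$.

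**Lemma 2.3.** *Let $0<\eta<1$. There is $\Lambda=\Lambda(d,p,\eta)\ge1$, with $\log\Lambda=O(\log(d/\eta))$, such that for every $\delta>0$ and every $p$-mean $\bar y$ of points of $F_\delta$, some $z\in F_{\Lambda\delta}$ satisfies $\|z-\bar y\|_\infty\le\eta$.*

**Proof.** Put $r=\max\{2,p\}$. Uniform convexity of $|t|^p$ on $[-2,2]$, together with $\nabla\Phi(\bar y)=0$, gives
$$\Phi(z)\ge\Phi(\bar y)+c\|z-\bar y\|_\infty^r,\qquad z\in C, \tag{2.1}$$
where $0<c\le1$ and $1/c=O(1)$. Set $\Lambda=p(2d)^p/(c\eta^r)$ and $t=\Lambda\delta/(2d)$.

If $t\ge1$, then $F_{\Lambda\delta}=C$ and we take $z=\bar y$. Otherwise let $z\in C$ solve $z=t\bar y+(1-t)Tz$. Then $\|z-Tz\|_p\le2dt=\Lambda\delta$. Also
$$\|z-y_j\|_p\le t\|\bar y-y_j\|_p+(1-t)(\|z-y_j\|_p+\delta),$$
so $\|z-y_j\|_p\le\|\bar y-y_j\|_p+\delta/t$. Therefore
$$\Phi(z)-\Phi(\bar y)\le p(2d)^{p-1}\delta/t=c\eta^r,$$
and (2.1) finishes the proof. $\square$

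## 3. Recovery of the Fixed Point Set

In this section $p\ne2$. The equally weighted $p$-mean of the numbers $1,0,0$ is
$$m_p=\frac1{1+2^{1/(p-1)}}.$$
Put $\omega=|3m_p-1|$. Since $m_2=1/3$ and $m_p$ has positive derivative in $p$, we have $0<\omega<1$ and $1/\omega=O(1/\theta)$.

We first show that $p$-means leave a Euclidean ball in every direction that involves three coordinates.

**Lemma 3.1.** *Suppose $|h|=1$ and three coordinates of $h$ have modulus at least $\sigma>0$. Then every ball $x+\rho B$ contains three points whose equally weighted $p$-mean $\bar y$ satisfies*
$$\langle h,\bar y\rangle\ge\langle h,x\rangle+\rho+\rho\sigma^2\omega^2/3.$$

**Proof.** By (M1), assume $x=0$ and $\rho=1$. Label the three coordinates $1,2,3$ and put
$$w=\sum_{i=1}^3\frac{e_i}{h_i},\qquad w_j=\frac{e_j}{h_j}-\frac w3\quad(j=1,2,3).$$
Then $\langle h,w_j\rangle=0$ and $|w_j|\le1/\sigma$. Thus, for $|s|\le1$, the points $\sqrt{1-s^2}\,h+s\sigma w_j$ lie in $B$. By (M1), their mean is $\bar y=\sqrt{1-s^2}\,h+s\sigma(m_p-\frac13)w$. Hence
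$$\langle h,\bar y\rangle=\sqrt{1-s^2}+s\sigma(3m_p-1).$$
The maximum over $s$ is $\sqrt{1+\sigma^2\omega^2}\ge1+\sigma^2\omega^2/3$. $\square$

As a consequence, approximate fixed points can be certified two coordinates at a time.

**Theorem 3.2.** *Let $p\ne2$ and $\sigma=\varepsilon/(24d^2)$. There is $\delta=\delta(d,p,\varepsilon)\in(0,\sigma]$, with*
$$\log\frac1\delta=O\Big(\frac{d^7}{\varepsilon^3\theta^2}\log\frac d{\varepsilon\theta}\Big), \tag{3.1}$$
*such that the following holds for every $\ell_p$-nonexpansive $T:C\to C$. Let $x\in C$, and suppose that for each $i<j$ there is $z^{ij}\in\operatorname{co}F_\delta$ with*
$$|z^{ij}_i-x_i|\le\sigma,\qquad|z^{ij}_j-x_j|\le\sigma.$$
*Then $x\in F_\varepsilon$.*

**Proof.** Set
$$\rho=2d\sigma=\frac\varepsilon{12d},\qquad n=\Big\lceil\frac{6d}{\rho\sigma^2\omega^2}\Big\rceil,\qquad k=(n+1)(d+1),\qquad\eta=\frac\rho k.$$
Take $\Lambda$ from Lemma 2.3 and put $\delta=\sigma\Lambda^{-k}$. Since $k=O(d^7\varepsilon^{-3}\theta^{-2})$, estimate (3.1) holds.

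Let $K_0=\operatorname{co}F_\delta+2\rho B$. Let $K_{l+1}$ be the convex hull of the equally weighted $p$-means of triples from $K_l$, with repetitions allowed. These sets are compact, convex and increasing.

1. *$x\in K_n$.* Fix $a\in F_\delta$ and put $x^l=a+\frac ln(x-a)$. We prove by induction that
$$x^l+\rho B\subset K_l,\qquad0\le l\le n. \tag{3.2}$$
This is clear for $l=0$. Assume it for some $l<n$. By separation, it suffices to show that each unit vector $h$ satisfies
$$\max_{y\in K_{l+1}}\langle h,y\rangle\ge\langle h,x^{l+1}\rangle+\rho. \tag{3.3}$$

If three coordinates of $h$ have modulus at least $\sigma$, then (3.3) follows from Lemma 3.1, because
$$|x^{l+1}-x^l|\le2d/n\le\rho\sigma^2\omega^2/3.$$

Otherwise, choose $i<j$ such that all other coordinates of $h$ have modulus less than $\sigma$. Then
$$|\langle h,z^{ij}-x\rangle|\le2\sigma+2(d-2)\sigma\le\rho.$$
Both $z^{ij}+2\rho h$ and $a+2\rho h$ belong to $K_0$. So the left side of (3.3) is at least $\max\{\langle h,x\rangle,\langle h,a\rangle\}+\rho$. Since $x^{l+1}$ lies on the segment $[a,x]$, (3.3) follows again.

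2. *$K_n\cap C\subset F_\varepsilon$.* Define the increasing sets
$$E_l=F_{\Lambda^l\delta}+(2\rho+l\eta)[-1,1]^d.$$
By (M2) and Lemma 2.3, every $p$-mean of points of $E_l$ lies in $E_{l+1}$. By (M3) and Carathéodory's theorem, $\operatorname{co}E_l\subset E_{l+d}$. It follows that $K_l\subset E_{d+l(d+1)}$, and so $K_n\subset E_k$.

Each $y\in K_n\cap C$ is therefore within $\ell_p$ distance $3d\rho$ of a point of $F_\sigma$. Consequently $\|y-Ty\|_p\le\sigma+6d\rho\le\varepsilon$. $\square$

It remains to compute enough points of $F_\delta$ to match every fixed point on every pair of coordinates. For this we use the mapping behind (1.2), with an operator $A$ concentrated on two coordinates.

**Theorem 3.3.** *Let $1<p<\infty$, $p\ne2$. There is a deterministic procedure which, for every $\ell_p$-nonexpansive $T:C\to C$, uses*
$$O\Big(\frac{d^{15}}{\varepsilon^5\theta^2}\log\frac d{\varepsilon\theta}\Big) \tag{3.4}$$
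*evaluations of $T$ and returns a polytope $P$ with $Fix(T)\subset P\subset F_\varepsilon$. Each inequality defining $P$ involves at most two coordinates. In particular, for every $A$ and $u$, any minimizer of $\varphi$ over $P$ is an $\varepsilon$-solution of (1.1).*

**Proof.** Take $\sigma,\delta$ from Theorem 3.2, and put $\alpha=\delta/(4d)$ and $\gamma=(\sigma/4)^p/d$. Choose a grid $\Gamma\subset[-1,1]^2$ of size $O(\sigma^{-2})$ such that each point of the square is within $\sigma/4$ of $\Gamma$ in the maximum norm.

For $i<j$ and $g\in\Gamma$, let $q=g_1e_i+g_2e_j$. Let $D$ be diagonal, with entries $D_i=D_j=1$ and all other entries equal to $\gamma$. Since $Dq=q$, the mapping
$$Sx=(I-\alpha D)Tx+\alpha q \tag{3.5}$$
sends $C$ into $C$. It is $(1-\alpha\gamma)$-Lipschitz. Its fixed point $z$ satisfies $\|z-Tz\|_p\le2d\alpha=\delta/2$.

1. *If $w\in Fix(T)$ and $\|g-(w_i,w_j)\|_\infty\le\sigma/4$, then $|z_i-w_i|,|z_j-w_j|\le3\sigma/4$.* Put $b_k=\alpha D_k/(1-\alpha D_k)$. Convexity gives, for each coordinate $k$,
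$$(1+b_k)|z_k-w_k|^p\le|(Tz)_k-w_k|^p+b_k|q_k-w_k|^p.$$
Sum over $k$ and use $\|Tz-w\|_p\le\|z-w\|_p$ to obtain
$$\sum_kb_k|z_k-w_k|^p\le\sum_kb_k|q_k-w_k|^p.$$
For $k\ne i,j$ we have $b_k\le\gamma b_i$ and $|q_k-w_k|\le1$. Hence
$$|z_i-w_i|^p+|z_j-w_j|^p\le2(\sigma/4)^p+d\gamma\le(3\sigma/4)^p.$$

2. *Construction of $P$.* Since $\alpha$ is very small, we compute $z$ by Theorem 2.1 instead of iterating (3.5). This gives $\tilde z\in C$ with $\|\tilde z-S\tilde z\|_p\le\alpha\gamma\delta/4$. Then $\|\tilde z-z\|_p\le\delta/4\le\sigma/4$, and $\tilde z\in F_\delta$.

Let $Z$ be the set of these points for all $i<j$ and $g\in\Gamma$. Writing $\pi_{ij}x=(x_i,x_j)$, define
$$P=\big\{x\in C:\ \pi_{ij}x\in\pi_{ij}(\operatorname{co}Z)+[-\sigma,\sigma]^2\ \text{ for all }i<j\big\}.$$
Step 1 gives $Fix(T)\subset P$, and Theorem 3.2 gives $P\subset F_\varepsilon$.

3. *The number of evaluations.* There are $O(d^2\sigma^{-2})=O(d^6\varepsilon^{-2})$ mappings (3.5). Each costs $O(d^2\log(1/\delta))$ evaluations of $T$. Now (3.1) yields (3.4). $\square$

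We have not optimized the exponents of $d$ and $\varepsilon$. The theorem makes no assertion about running time, or about the distance from points of $P$ to $Fix(T)$.

## 4. An Indefinite Quadratic Minimization Problem

We now show that the factor $\theta^{-2}$ in (3.4) is necessary, even for a single quadratic objective. In this section $3/2\le p\le3$, so $\theta=|p-2|$. We allow $p=2$, in which case $\theta^{-2}=\infty$.

The following lemma shows that a Euclidean gradient step remains an $\ell_p$ contraction for condition numbers up to the order $(\theta\log d)^{-2}$.

**Lemma 4.1.** *Let $n\ge3$, and let $H$ be a symmetric $n\times n$ matrix with spectrum in $[a,b]\subset(0,1/4]$. If $32(\theta\log n)^2b\le a$, then $\|I-H\|_{p\to p}\le1-a/8$.*

**Proof.** By symmetry of $H$ and duality, we may replace $p$ by $r=\max\{p,p/(p-1)\}$. Here $2\le r\le3$ and $r-2\le2\theta$.

Let $\|x\|_r=1$, so that $|x|\ge1$, and put $e=x-Jx$. Since $t\log(1/t)$ increases on $(0,1/n]$,
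$$|e_i|\le(r-2)|x_i|\log\frac1{|x_i|}\le2\theta\max\{|x_i|,1/n\}\log n.$$
Thus $|e|^2\le8(\theta\log n)^2|x|^2$. Positivity of $H$ gives
$$-2\langle Hx,Jx\rangle\le-\langle Hx,x\rangle+\langle He,e\rangle.$$
Moreover, $(r-1)\|Hx\|_r^2\le2|Hx|^2\le\frac12\langle Hx,x\rangle$. By Lemma 2.2,
$$\|x-Hx\|_r^2\le1-\tfrac a2|x|^2+b|e|^2\le1-\tfrac a4.$$
Taking square roots proves the lemma. $\square$

Our example uses two classical devices: a bump hidden in one of exponentially many places (see [11]), and an adversary for bisection (see [15]). Lemma 4.1 lets us couple them through an exponentially small term.

**Theorem 4.2.** *Let $d\ge4$, $3/2\le p\le3$, $A=-I$, $u=0$ and $\varepsilon=10^{-4}$. Suppose that a randomized algorithm makes at most $N$ evaluations and, for every strict $\ell_p$ contraction $T:C\to C$, returns an $\varepsilon$-solution of (1.1) with probability at least $2/3$. Then*
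$$N+1\ge10^{-7}\min\Big\{\frac1{(|p-2|\log d)^2},\ e^{d/8}\Big\}. \tag{4.1}$$

**Proof.** Put $n=d-1$ and
$$\kappa=\min\{(16\theta\log d)^{-2},e^{d/8}\}.$$
The minimum in (4.1) is at most $256\kappa$, so we may assume $\kappa\ge10^4$. Then $\theta\log d\le1/16$, and the norms $\|\cdot\|_p$ and $|\cdot|$ differ by a factor of at most $2$. Write points of $C$ as $(x,y)\in[-1,1]^n\times[-1,1]$.

As in Gilbert's packing argument [7], let $V$ be a maximal subset of $\{\pm n^{-1/2}\}^n$ whose points have mutual Euclidean distances at least $1$. By Hoeffding's inequality, at most a fraction $e^{-n/8}$ of these sign vectors lie at distance less than $1$ from a given one. Hence $\#V\ge e^{n/8}$.

1. *A contraction that almost fixes a hidden point.* For $v\in V$, define on $\mathbb R^n$
$$g_v(x)=\tfrac12|x|^2-\tfrac1{64}\big(1-4|x-v|^2\big)_+^2.$$
This function is $C^1$, and off the sphere $|x-v|=1/2$ its Hessian lies between $\frac12I$ and $\frac54I$. Furthermore,
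$$g_v(v)=\tfrac{31}{64},\qquad\nabla g_v(v)=v,\qquad\nabla g_v(0)=0.$$

For $t\in\mathbb R$, let $\bar t$ be the point of $[-\frac1{256},\frac1{256}]$ nearest to $t-\frac{125}{256}$. Set
$$\psi(t)=\frac{\log(1+e^{\kappa\bar t})}{16\kappa},\qquad\mu=\psi\big(\tfrac{31}{64}\big).$$
Then
$$0<\mu\le\psi\le\tfrac1{16},\qquad\mu\le\tfrac1{16}e^{-\kappa/256},\qquad\psi(t)\ge2^{-12}\ \text{ for }t\ge\tfrac{63}{128}. \tag{4.2}$$
Since $s/(1+s)\le\log(1+s)$ for $s>0$, we also have $0\le\psi'\le\min\{\frac1{16},\kappa\psi\}$ wherever $\psi'$ exists.

Let
$$G_v(x)=x-\psi(g_v(x))\nabla g_v(x).$$
This mapping is locally Lipschitz. Almost everywhere its derivative is $I-H$, where
$$H=\psi\,\nabla^2g_v+\psi'\,\nabla g_v\otimes\nabla g_v$$
and $\psi,\psi'$ are evaluated at $g_v(x)$. Where $\psi'\ne0$, we have $g_v(x)\le\frac{63}{128}$. There $|x|^2\le\frac{65}{64}$, and so $|\nabla g_v(x)|^2\le\frac{25}{16}|x|^2<2$.

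Thus the spectrum of $H$ lies between $a=\psi/2$ and $b=\frac54\psi+2\psi'$. These numbers satisfy $b\le1/4$ and $b\le8\kappa a$, so Lemma 4.1 applies. It follows that $G_v$ is $(1-\lambda)$-Lipschitz for $\|\cdot\|_p$, with $\lambda=\mu/16$. Note that $G_v(v)=(1-\mu)v$.

2. *A hidden zero in the last coordinate.* Put $m=\lfloor\kappa/2000\rfloor$. For $s\in\{\pm1\}^m$, define
$$c_0=0,\qquad c_{k+1}=c_k+\tfrac12s_{k+1}4^{-k},\qquad I_k=[c_k-4^{-k},c_k+4^{-k}].$$
The intervals are nested. Given $I_k$, the two possibilities for $I_{k+1}$ are disjoint.

Let $f_s$ be the piecewise affine function on $[-1,1]$ that interpolates
$$f_s(c_k\pm4^{-k})=\pm4^{-k-1},\qquad0\le k\le m.$$
Its slopes belong to $\{\frac3{20},\frac14,\frac34\}$, and $f_s(c_m)=0$. Hence $y\mapsto y-f_s(y)$ is a $\frac{17}{20}$-Lipschitz self-mapping of $[-1,1]$. If $y\notin I_k$, then $f_s(y)$ is determined by $s_1,\dots,s_k$.

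3. *The mappings $T_{v,s}$.* Let $\chi_s(y)=(1-4^m|y-c_m|)_+$, which vanishes outside $I_m$. Define
$$T_{v,s}(x,y)=\Big(\Pi\big(G_v(x)+\mu\chi_s(y)v\big),\ y-f_s(y)\Big).$$
This self-mapping of $C$ fixes $(v,c_m)$.

If the argument changes by $(\Delta x,\Delta y)$, the first component changes in $\ell_p$ norm by at most
$$(1-\lambda)\|\Delta x\|_p+\lambda\cdot32\cdot4^m|\Delta y|.$$
By convexity, the $p$-th power of this quantity is at most
$$(1-\lambda)\|\Delta x\|_p^p+\lambda(32\cdot4^m)^3|\Delta y|^p.$$
By (4.2) and the choice of $m$,
$$\lambda(32\cdot4^m)^3\le128\cdot64^me^{-\kappa/256}\le\tfrac1{10}.$$
The second component contributes at most $\frac{17}{20}|\Delta y|^p$. Therefore $T_{v,s}$ is a strict contraction, and $(v,c_m)$ is its only fixed point.

Call $(x,y)$ *revealing* if $|x-v|<1/2$ or $y\in I_m$. At every other point, $T_{v,s}$ agrees with
$$T^0_s(x,y)=\big((1-\psi(|x|^2/2))x,\ y-f_s(y)\big).$$
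This mapping does not depend on $v$. It too is a strict contraction, by Step 1 with $|x|^2/2$ in place of $g_v$.

4. *Every $\varepsilon$-solution is revealing.* Let $(x,y)$ be an $\varepsilon$-solution for $T_{v,s}$. From $|f_s(y)|\le\varepsilon$ we get $|y-c_m|\le7\varepsilon$. The inequality for the objective then gives
$$\tfrac12|x|^2\ge\tfrac12+\tfrac12(c_m^2-y^2)-\varepsilon\ge\tfrac12-8\varepsilon>\tfrac{63}{128}.$$
If $(x,y)$ were not revealing, (4.2) would make its residual at least
$$2^{-12}\|x\|_p\ge2^{-13}\sqrt{1-16\varepsilon}>\varepsilon,$$
a contradiction.

5. *Revealing points are hard to find.* Choose $v$ and $s$ independently and uniformly, and fix the random choices of the algorithm. Count its output as one more query, and run it on $T_s^0$. If no query is revealing, the run on $T_{v,s}$ is identical, and it fails by Step 4.

The queries to $T^0_s$ are independent of $v$. Each $x$ is at distance less than $1/2$ from at most one point of $V$. So the probability that some query has $|x-v|<1/2$ is at most $(N+1)e^{-n/8}$.

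To answer a query $(x,y)$, expose further signs of $s$ in order, until $y$ lies outside the last known interval $I_k$ or all $m$ signs are known. The exposed signs determine the answer, and the other signs remain independent and uniform. Each newly exposed sign ends this process with conditional probability at least $1/2$, because the two possible next intervals are disjoint. Thus a query exposes at most two new signs in expectation.

A query with $y\in I_m$ forces all $m$ signs to be exposed. By Markov's inequality, this happens with probability at most $2(N+1)/m$. Averaging over the random choices of the algorithm, we obtain
$$\tfrac23\le(N+1)\Big(e^{-n/8}+\frac2m\Big)\le\frac{8002\,(N+1)}\kappa.$$
This implies (4.1). $\square$

**Corollary 4.3.** *Let $d\ge4$, $3/2\le p\le3$ and $|p-2|\ge e^{-d/16}$. Let $N(d,p)$ be the least number of evaluations that suffices, for every $A$ and $u$, to find a $10^{-4}$-solution of (1.1) for all $\ell_p$-nonexpansive $T:C\to C$. There are absolute constants $c_1,c_2>0$ such that*
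$$\frac{c_1}{|p-2|^2\log^2d}\le N(d,p)+1\le\frac{c_2\,d^{16}}{|p-2|^2}.$$
*This holds for deterministic and for randomized algorithms.*

**Proof.** The hypothesis gives $(\theta\log d)^{-2}\le e^{d/8}$ and $\log(d/\theta)=O(d)$. Apply Theorems 4.2 and 3.3. $\square$

Finally, we show that the growth near $p=2$ is caused by the lack of positivity of $A$.

**Theorem 4.4.** *Let $3/2\le p\le3$, let $A$ be symmetric with $0\le A\le I$, and let $|u|\le1$. For every $\ell_p$-nonexpansive $T:C\to C$, an $\varepsilon$-solution of (1.1) can be found deterministically with at most $(d/\varepsilon)^L$ evaluations, where $L$ is an absolute constant.*

**Proof.** Put $\gamma=\varepsilon/d$, $\alpha=\gamma/36$ and $1+\nu=d^{|1/2-1/p|}$. If $\nu>\alpha^2$, then $\theta\ge\alpha^2/(2\log d)$, and Theorem 3.3 gives the result.

Suppose $\nu\le\alpha^2$. We use a regularized form of the Hilbert space method of [17]. The mapping $T$ is $(1+\nu)$-Lipschitz for the Euclidean norm. Hence
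$$Sx=T\,\Pi\big(x-\alpha(Ax+\gamma x-u)\big)$$
is a Euclidean $(1-\alpha\gamma/2)$-contraction of $C$. Let $z$ be its fixed point and put $g=Az+\gamma z-u$. Then $|g|\le3\sqrt d$, and
$$\|z-Tz\|_p\le\alpha\|g\|_p\le3d\alpha=\varepsilon/12.$$

For $w\in Fix(T)$ we have $|z-w|\le(1+\nu)|z-\alpha g-w|$. Squaring gives
$$2\alpha\langle g,z-w\rangle\le\alpha^2|g|^2+2\nu|z-w|^2\le17d\alpha^2.$$
Thus $\langle g,z-w\rangle\le\varepsilon/4$. Since $g$ is the gradient at $z$ of the convex function $\varphi+\frac\gamma2|\cdot|^2$,
$$\varphi(z)\le\varphi(w)+\tfrac\gamma2|w|^2+\tfrac\varepsilon4\le\varphi(w)+\tfrac{3\varepsilon}4.$$

After $O((d/\varepsilon)^2\log(d/\varepsilon))$ iterations of $S$, we reach $\tilde z\in C$ with $|\tilde z-z|\le\varepsilon/(8d)$. Passing from $z$ to $\tilde z$ changes the objective and the residual by at most $\varepsilon/4$ each. So $\tilde z$ is an $\varepsilon$-solution. $\square$
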